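# Factor-Augmented Panel Regressions: Sharp Consistency and Inference for Variance-Weighted Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Weidner (2026) showed that the principal components (PC) and interactive fixed effects (IFE) estimators converge to a variance-weighted average treatment effect when the two-way heterogeneity is smooth and the number of factors $R$ grows slowly. We strengthen this theorem in two directions. First, with $m=\min(n,T)$, consistency needs only second moments, no smoothness, $R\to\infty$ and $R/m\to0$. Neither condition on $R$ can be dropped. Second, if the conditional mean functions have summable singular values, then for a range of $R$ the unmodified PC estimator is $\sqrt m$-consistent and asymptotically normal without bias, and two-way clustered standard errors are valid. The same holds for the IFE estimator under a spanning condition, without which its limit can be non-normal. For slower polynomial decay of the singular values we find the exact best rate of both estimators.

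## 1 Introduction

The PC estimator of Greenaway-McGrevy, Han and Sul (2012) and the IFE estimator of Bai (2009) were designed for panels with a common slope and finitely many factors. Juodis and Weidner (2026), henceforth JW, showed that they remain meaningful without either restriction. Both converge to an average $\beta^*$ of unit-time-specific effects, weighted by the conditional variance of the regressor. JW's main result (Theorem 3; we use the numbering of their April 2026 version) assumes smooth conditional means, finite-dimensional heterogeneity, uniformly bounded fourth moments and summable mixing coefficients. It also needs $R\to\infty$ with $R=o(\min(\sqrt T,\sqrt n/\log^2T))$. It gives no limiting distribution, and JW argue that approximation bias prevents the use of either estimator for inference.

This paper weakens the assumptions for consistency and supplies the distribution theory. Consistency holds for arbitrary measurable heterogeneity, under second moments, whenever $R\to\infty$ and $R=o(m)$. Under standard moment and mixing conditions, singular values of order $r^{-\rho}$ give the rate $m^{-\min\{1/2,\,1-1/(2\rho)\}}$ for $\rho>1/2$, $\rho\ne1$, and no choice of $R$ improves it. If the singular values are summable, the PC estimator is equivalent to the infeasible regression that knows the conditional means. On a cube, summability follows from $s>d/2$ derivatives in a $d$-dimensional latent variable, which is the smoothness threshold that JW use for consistency.

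The main difficulty is that the outcome may load on factors that are absent from the regressor. PC does not remove them, and norm inequalities bound their contribution only by $O_P(m^{-1/2})$, the order of the standard error. We show that the contribution is $o_P(m^{-1/2})$. The argument allows infinitely many factors, two-way heteroskedasticity and serial dependence, and it needs no eigenvalue gap.

The closest rate results are those of Freeman and Weidner (2023) and JW's Theorem 5. They concern IFE, require $\rho>3/2$, and do not reach $m^{-1/2}$ for any finite $\rho$. Moon and Weidner (2015) obtain that rate with a fixed number of factors. Beyhum and Mugnier (2024), Freeman and Kristensen (2026) and Chen and Freeman (2026) construct new estimators for inference on a common slope. In our setting effects are heterogeneous, and the variation of the score across units and periods determines the limit, as in Menzel (2021), Chiang, Hansen and Sasaki (2024) and Juodis (2026).

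Several ingredients come from earlier work. Chatterjee (2015) showed, for bounded independent entries, that singular value thresholding needs no smoothness. Armstrong, Weidner and Zeleneev (2022) bound omitted-factor bias by the product of a nuclear and a spectral norm. Liao, Tong, Wang and Xiu (2026) use random matrix theory to control a fixed number of redundant principal components. The leave-one-out resolvent calculations are standard (Bai and Silverstein, 2010).

Section 2 introduces the estimand and the estimators. Section 3 states the main results. Section 4 covers standard errors and shows which conditions cannot be removed. Section 5 concludes, and the Appendix gives all proofs.

*Notation.* Limits are taken as $m=\min(n,T)\to\infty$, and "wpa1" means with probability approaching one. For $n\times T$ matrices let $\langle A,B\rangle=(nT)^{-1}\mathrm{Tr}(A'B)$, and let $s_1(A)\ge s_2(A)\ge\dots$ be the singular values of $A/\sqrt{nT}$. Put
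$$\|A\|=s_1(A),\quad \|A\|_1=\sum_js_j(A),\quad \|A\|_2^2=\sum_js_j(A)^2,\quad \|A\|_{(r)}^2=\sum_{j\le r}s_j(A)^2 .$$
The ordinary Euclidean and operator norms are written $|\cdot|$, and the ordinary Frobenius norm $|\cdot|_F$.

## 2 Variance-weighted average treatment effects

### 2.1 Setup and estimand

As in JW, we observe
$$Z_{it}=(Y_{it},X_{it})'=g(U_i,V_t,\varepsilon_{it})\in\mathbb R^2,\qquad i\le n,\ t\le T,$$
for an unknown measurable $g$. The latent variables take values in arbitrary measurable spaces. Let $X^\parallel_{it}=h_X(U_i,V_t)=\mathbb E(X_{it}\mid U_i,V_t)$ and $X^\perp=X-X^\parallel$. The same notation applies to $Y$, and it extends linearly to combinations $aX+bY$, including those with random coefficients. The estimand is
$$\beta^*=\frac{\mathbb E\,\mathrm{Cov}(Y_{it},X_{it}\mid U_i,V_t)}{c},\qquad c=\mathbb E\,\mathrm{Var}(X_{it}\mid U_i,V_t).$$
We write $E=Y-\beta^*X$.

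Every $h\in L^2(P_U\otimes P_V)$ has a singular value expansion $h(u,v)=\sum_r\sigma_r(h)\phi_r(u)\psi_r(v)$. We call the $\phi_r$ and $\psi_r$ with $\sigma_r(h)>0$ its left and right singular functions, and write $h_{>k}$ for the sum over $r>k$. Define
$$\sigma_r=\sigma_r(h_X)+\sigma_r(h_Y),\qquad \tau_k=\sum_{r>k}\sigma_r^2,\qquad \Lambda_k=\sum_{r\le k}\sigma_r .$$

### 2.2 Principal components based estimators

Let $A_R$ be a best approximation to $A$ of rank at most $R$, and let $\widehat A^\perp=A-A_R$. The two estimators and their infeasible benchmark are
$$\widehat\beta_{\rm PC}=\frac{\langle Y,\widehat X^\perp\rangle}{\|\widehat X^\perp\|_2^2},\qquad 
\widehat\beta_{\rm IFE}\in\operatorname*{argmin}_\beta\min_{\mathrm{rank}(\Gamma)\le R}\|Y-\beta X-\Gamma\|_2^2,\qquad 
\widetilde\beta=\frac{\langle Y^\perp,X^\perp\rangle}{\|X^\perp\|_2^2}.$$
Given the fitted $\Gamma$, the IFE estimator is an OLS coefficient. It therefore satisfies
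$$\langle X,\widehat A^\perp\rangle=0\quad\text{for }A=Y-\widehat\beta_{\rm IFE}X.\tag{1}$$
Our positive results use only (1), so they cover every fixed point of the usual alternating least squares iteration.

## 3 Results for two-way unobserved heterogeneity

### 3.1 Consistency without smoothness

**Assumption 1.**

(i) The arrays $(U_i)$, $(V_t)$ and $(\varepsilon_{it})$ are mutually independent. The $U_i$ are i.i.d., and $(V_t)$ is strictly stationary and ergodic.

(ii) The series $(\varepsilon_{it}:t\in\mathbb Z)$ are i.i.d. across $i$ and strictly stationary, and $\bigcap_t\sigma(\varepsilon_{is}:s\le t)$ is trivial.

(iii) $\mathbb E|Z_{it}|^2<\infty$ and $c>0$.

**Theorem 1 (Consistency).** *Let Assumption 1 hold. If $R$, which may depend on the data, satisfies $R\to\infty$ and $R/m\to0$ in probability, then*
$$\widehat\beta_{\rm PC}=\beta^*+o_P(1),\qquad\widehat\beta_{\rm IFE}=\beta^*+o_P(1).$$
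*Conversely, suppose that a nonrandom $R$ with $\limsup R/m<1$ violates either condition. Then both estimators are inconsistent for some process satisfying Assumption 1.*

The theorem contains JW's Theorem 3, in which independence of $(U_i)$ and $(V_t)$ is implicit, because $\alpha$-mixing at any rate implies both ergodicity and a trivial tail. It also covers lagged outcomes, which JW exclude. Suppose $Y_{it}$ is a time-invariant function of $U_i$, the history of an ergodic common shock, and the history of i.i.d. unit-level innovations. Taking $V_t$ and $\varepsilon_{it}$ to be these histories allows $X_{it}=Y_{i,t-1}$.

### 3.2 Convergence rates

From here on $R$ is nonrandom. We keep JW's condition on $V_t$ and strengthen their moment and mixing conditions on the idiosyncratic shocks.

**Assumption 2.** Assumption 1 holds, and:

(i) $(V_t)$ is $\alpha$-mixing with $\sum_\ell\alpha_V(\ell)<\infty$.

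(ii) For some $q>4$, $\sup_{u,v}\mathbb E|g(u,v,\varepsilon_{it})|^q<\infty$, and $(\varepsilon_{it})_t$ is $\alpha$-mixing with $\sum_\ell\ell^2\alpha_\varepsilon(\ell)^{1-4/q}<\infty$.

**Theorem 2 (Convergence rate).** *Let Assumption 2 hold, $R\to\infty$ and $R=o(m)$. Put $k=\lfloor R/3\rfloor$ and $\Delta^2=\tau_k+R/m$. Then both estimators satisfy*
$$\widehat\beta-\beta^*=O_P\big(m^{-1/2}+\Delta^2+\Lambda_k\Delta/\sqrt R\big).$$
*In particular, if $\sigma_r=O(r^{-\rho})$, then*
$$\widehat\beta-\beta^*=\begin{cases}O_P(m^{-1/2}+R^{-\rho}+R/m),&\rho>1,\\ O_P(R^{1-2\rho}+R/m),&1/2<\rho<1.\end{cases}$$

Choosing $R\asymp m^{1/(2\rho)}$ gives the rate stated in the introduction. At $\rho=2$, for example, the rate is $m^{-1/2}$, whereas JW's bound is $m^{-1/6}$ up to logarithms.

To relate $\rho$ to smoothness, suppose $U_i\in[0,1]^d$ and that $h_X(\cdot,v)$ and $h_Y(\cdot,v)$ have Hölder norms of order $s$ bounded uniformly in $v$. Piecewise polynomial approximation in $u$ gives $\tau_k=O(k^{-2s/d})$. Since $\sigma_{2k}^2\le\tau_k/k$, we may take $\rho=1/2+s/d$. Thus $\rho>1$ when $s>d/2$, and smoothness in one of the two arguments suffices.

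### 3.3 Asymptotic distribution

Let $\xi_{it}=X^\perp_{it}E^\perp_{it}$, $a_U(u)=\mathbb E(\xi_{it}\mid U_i=u)$ and $a_V(v)=\mathbb E(\xi_{it}\mid V_t=v)$. Define
$$\omega_U=\mathbb E\,a_U(U_i)^2,\qquad\omega_V=\sum_{\ell\in\mathbb Z}\mathbb E[a_V(V_0)a_V(V_{|\ell|})],\qquad v_{nT}=\frac1{c^2}\Big(\frac{\omega_U}n+\frac{\omega_V}T\Big).$$

**Theorem 3 (Asymptotic normality).** *Let Assumption 2 hold, let $\sum_r\sigma_r<\infty$, and let*
$$R\to\infty,\qquad R=o(\sqrt m),\qquad\tau_{\lfloor R/3\rfloor}=O(R/m).\tag{2}$$

*(a) Suppose that $T=O(n)$, or that the maximal correlations between $V_0$ and $V_\ell$ are summable over $\ell$. Then $\widehat\beta_{\rm PC}=\widetilde\beta+o_P(m^{-1/2})$.*

*(b) Suppose that $\mathbb E[\phi(U_i)h_X(U_i,V_t)\psi(V_t)]=0$ whenever $\phi\in L^2(P_U)$ is orthogonal to the left singular functions of $h_E$ and $\psi\in L^2(P_V)$ is orthogonal to the right ones. Then $\widehat\beta_{\rm IFE}=\widetilde\beta+o_P(m^{-1/2})$.*

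*In either case, if $\liminf m\,v_{nT}>0$, then*
$$(\widehat\beta-\beta^*)/\sqrt{v_{nT}}\to_d\mathcal N(0,1).$$

This is the main result of the paper. Condition (2) can always be met. Summability implies $k\tau_k\to0$, so the smallest $k$ with $\tau_k\le k/m$ is $o(\sqrt m)$, and $R=3\max(k,\lceil\log m\rceil)$ satisfies (2). The single rule $R=\lfloor\sqrt m/\log m\rfloor$ works for every $\rho>1$, and hence for every $s>d/2$.

Part (a) imposes no relation between the factors of $X$ and those of $Y$. Its correlation condition matters only when $T/n$ is unbounded, and it holds, for example, for finitely dependent or stationary Gaussian ARMA time effects. The spanning condition in part (b) says that nothing remains of $h_X$ once the loadings and factors of $h_E$ are projected out. It is automatic if the left or the right singular functions of $h_E$ form a basis.

## 4 Discussion and extensions

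### 4.1 Inference

Let $\widehat E^\perp$ be the residual from removing $R$ principal components from $Y-\widehat\beta X$. Let $\widehat a_{U,i}$ and $\widehat a_{V,t}$ be the row and column means of the array $\widehat X^\perp_{it}\widehat E^\perp_{it}$. For an integer bandwidth $L$, put
$$\widehat v=\frac1{\|\widehat X^\perp\|_2^4}\Big[\frac1{n^2}\sum_i\widehat a_{U,i}^2+\frac1{T^2}\sum_{t,s}\Big(1-\frac{|t-s|}L\Big)_+\widehat a_{V,t}\widehat a_{V,s}\Big].$$
This is the sum of a unit-clustered and a Driscoll–Kraay variance estimator, as in Chen and Vogelsang (2024).

**Theorem 4 (Standard errors).** *Let Assumption 2 and (2) hold. Suppose $\widehat\beta-\beta^*=O_P(m^{-1/2})$, $L\to\infty$ and $L=o(\sqrt m)$. Then $m(\widehat v-v_{nT})=o_P(1)$.*

Under the conditions of Theorem 3, the interval $\widehat\beta\pm z_{1-\alpha/2}\sqrt{\widehat v}$ therefore has asymptotic coverage $1-\alpha$. The condition $\liminf m\,v_{nT}>0$ fails when effects are homogeneous. Adding any fixed positive multiple of $1/m$ to $\widehat v$ gives asymptotic coverage at least $1-\alpha$ whether or not that condition holds.

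### 4.2 Sharpness of the rates

**Proposition 1 (Too many and too few factors).** *Let $R\to\infty$ and $R=o(m)$.*

*(a) For some process satisfying Assumption 2 with $h_X=h_Y=0$, both estimators satisfy $\widehat\beta-\widetilde\beta\le-R/m$ wpa1.*

*(b) Let $1/2<\rho<1$ and $R=o(m^{1/(2\rho)})$. For some process satisfying Assumption 2 with $\sigma_r=O(r^{-\rho})$, both estimators satisfy $\widehat\beta-\beta^*\ge R^{1-2\rho}/2$ wpa1.*

Part (a) shows that $R=o(\sqrt m)$ is necessary in Theorem 3. Together, the two parts show that for $\rho<1$ no choice of $R$ gives an error of $o_P(m^{-1+1/(2\rho)})$ for every process with $\sigma_r=O(r^{-\rho})$. So $\rho=1$ is the threshold for $\sqrt m$-consistency of these estimators.

In JW's simulations $R/\sqrt m$ lies between 1.4 and 2. By part (a), such values can produce a bias of order $m^{-1/2}$ even without approximation error. This may account for some of the bias they report.

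### 4.3 The IFE estimator without spanning

**Proposition 2 (A non-normal limit).** *Let $Y_{it}=\varepsilon_{it}$ and $X_{it}=1+U_i\varepsilon_{it}$, where $U_i$ is uniform on $\{-1,1\}$ and the $\varepsilon_{it}$ are i.i.d. standard normal, so that $\beta^*=0$. Let $n=T$, $R\to\infty$ and $R=o(\sqrt n)$. Then $\sqrt n\,\widehat\beta_{\rm PC}\to_d\zeta\sim\mathcal N(0,1)$, while*
$$\sqrt n\,\widehat\beta_{\rm IFE}\to_d\operatorname*{argmin}_b\Big\{2b^2-2b\zeta-\big(|b|-|b|^{-1}\big)^2\,\mathbf 1(|b|>1)\Big\}.\tag{3}$$
*The limit in (3) is not normal.*

The reason is that a deviation of order $n^{-1/2}$ in $\beta$ adds a weak factor to $Y-\beta X$. Principal components detect this factor only above a threshold, so the objective function is not locally quadratic.

## 5 Conclusions

The variance-weighted interpretation of the PC and IFE estimators does not depend on smoothness. It requires that the number of factors diverge and remain negligible relative to $\min(n,T)$. With summable singular values and a suitable $R=o(\sqrt{\min(n,T)})$, the PC estimator supports conventional inference without bias correction or sample splitting. The IFE estimator does so under a spanning condition.

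The distribution theory has two limitations. It is pointwise in the data generating process, and we do not claim uniform coverage. In addition, when $m\,v_{nT}\to0$ we obtain conservative intervals but no nondegenerate limit law.

## References

Andrews, D. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Bai, Z. and J. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Benaych-Georges, F. and R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111.

Beyhum, J. and M. Mugnier (2024). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

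Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics* 43.

Chen, K. and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chen, K. and T. Vogelsang (2024). Fixed-b asymptotics for panel models with two-way clustering. *Journal of Econometrics* 244.

Chiang, H., B. Hansen and Y. Sasaki (2024). Standard errors for two-way clustering with serially correlated time effects. *Review of Economics and Statistics*.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics* 237.

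Greenaway-McGrevy, R., C. Han and D. Sul (2012). Asymptotic distribution of factor augmented estimators for panel regression. *Journal of Econometrics* 169.

Ibragimov, I. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7.

Juodis, A. (2026). This shock is different: Estimation and inference in misspecified two-way fixed effects panel regressions. *Econometric Theory*.

Juodis, A. and M. Weidner (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

Liao, Y., X. Tong, W. Wang and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

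Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the AMS* 10.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*. arXiv:1606.03557.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

## Appendix: Proofs

We use Weyl's inequalities, the bound $|\langle A,B\rangle|\le\|A\|_1\|B\|$, and the bound $|\langle A,B\rangle|\le\|A\|_{(r)}\|B\|_2$ for $\mathrm{rank}(B)\le r$. The matrix with entries $\phi(U_i)\psi(V_t)$ is written $\phi\otimes\psi$. Expectation given $(U,V)$ is written $\mathbb E_*$, and $C$ is a generic constant.

### A.1 Proofs for Section 3.1

**Lemma 1 (Basic inequality).** *If $A=A^\parallel+A^\perp$ and $\mathrm{rank}(\Gamma)\le R$, then*
$$\|A_R-\Gamma\|_2\le2\|A^\parallel-\Gamma\|_2+2\|A^\perp\|_{(2R)},\qquad\|\widehat A^\perp-A^\perp\|_2\le3\|A^\parallel-\Gamma\|_2+2\|A^\perp\|_{(2R)}.$$

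*Proof.* Expanding $\|A-A_R\|_2^2\le\|A-\Gamma\|_2^2$ gives
$$\|A_R-\Gamma\|_2^2\le2\langle A-\Gamma,A_R-\Gamma\rangle\le2\|A-\Gamma\|_{(2R)}\|A_R-\Gamma\|_2,$$
which implies the first bound. The second follows from $\widehat A^\perp-A^\perp=(A^\parallel-\Gamma)-(A_R-\Gamma)$. ∎

**Lemma 2 (Averages and leading singular values).** *Let Assumption 1 hold.*

*(a) The sample mean of any integrable $f(U_i,V_t,\varepsilon_{it})$ converges in $L^1$ to its expectation.*

*(b) If $r=o(m)$, then $\|X^\perp\|_{(r)}+\|Y^\perp\|_{(r)}=o_P(1)$.*

*Proof.* (a) By $L^1$ approximation we may assume $f$ bounded. Given $V$, the row means are i.i.d. and bounded, with expectation $T^{-1}\sum_t\mathbb E(f\mid V_t)$. Apply Chebyshev's inequality and the ergodic theorem.

(b) Truncating $X_{it}$ at a level $K$ changes $X^\perp$ by a matrix whose expected squared $\|\cdot\|_2$-norm is at most $\mathbb E[X_{it}^2\mathbf 1(|X_{it}|>K)]$. So assume $|X_{it}|\le K$. Put
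$$N_{it}=X_{it}-\mathbb E\big(X_{it}\mid U,V,(\varepsilon_{is})_{s\le t-\ell}\big).$$
The quantity $\mathbb E(N_{it}-X^\perp_{it})^2$ does not depend on $(i,t)$. It tends to zero as $\ell\to\infty$, by reverse martingale convergence and tail triviality for each fixed $(u,v)$, followed by dominated convergence. It therefore suffices to treat $N$ for fixed $\ell$.

Given $(U,V)$, the rows $N_i$ are independent and centered. Their entries are bounded by $2K$ and uncorrelated at lags of $\ell$ or more. Hence
$$\mathbb E\sum_js_j(N)^4=\frac1{(nT)^2}\sum_{i,j}\mathbb E(N_i'N_j)^2\le(2K)^4\Big(\frac1n+\frac{2\ell}T\Big).$$
By Cauchy–Schwarz, $\|N\|_{(r)}^4\le r\sum_js_j(N)^4=O_P(r/m)$. The proof for $Y$ is the same. ∎

**Proof of Theorem 1.**

*Step 1: sufficiency.* Choose nonrandom $k\to\infty$ and $r=o(m)$ with $2k\le R\le r$ wpa1. For $A=aX+bY$, let $\Gamma$ be the corresponding combination of the first $k$ terms of the expansions of $h_X$ and $h_Y$, evaluated at the sample. The two omitted matrices have expected squared $\|\cdot\|_2$-norms at most $\tau_k\to0$. Lemmas 1 and 2(b) give
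$$\|\widehat A^\perp-A^\perp\|_2\le(|a|+|b|)\,o_P(1)\quad\text{uniformly in }(a,b).$$
By Lemma 2(a), $\|\widehat X^\perp\|_2^2\to_Pc$ and $\langle Y,\widehat X^\perp\rangle\to_Pc\beta^*$. This proves the claim for PC.

Since $\|\widehat X^\perp\|_2>0$ wpa1, the continuous IFE objective is coercive and has a minimizer. Equation (1) gives
$$0=\langle X,Y^\perp\rangle-\widehat\beta\langle X,X^\perp\rangle+(1+|\widehat\beta|)o_P(1)=c(\beta^*-\widehat\beta)+(1+|\widehat\beta|)o_P(1),$$
which proves the claim for IFE.

In the counterexamples here and in Section A.4, the $V_t$ are i.i.d. and the $\varepsilon_{it}$ are i.i.d. standard normal.

*Step 2: bounded $R$.* Suppose $R\le r$ along a subsequence, with $r$ fixed. Let $U_i$ and $V_t$ be uniform on $\{0,\dots,r\}$, $Y_{it}=\mathbf 1(U_i=V_t)$ and $X=Y+\varepsilon$. Then $\beta^*=0$, $\|X-Y\|\to_P0$ and $\langle X,Y\rangle\to_P1/(r+1)$. The $r+1$ nonzero values $s_j(Y)$ converge to $1/(r+1)$. For any $A$ and $B$,
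$$\langle B,\widehat A^\perp\rangle\ge\langle B,A\rangle-\|B\|_{(r)}\|A\|_{(r)}.$$
For $(A,B)=(X,Y)$ the right side converges to $(r+1)^{-2}$, so PC is inconsistent. If IFE were consistent, the same limit would hold for $(A,B)=(Y-\widehat\beta_{\rm IFE}X,X)$, contradicting (1).

*Step 3: proportional $R$.* Let $U_i$ and $V_t$ be Bernoulli$(p)$ with $p\le1/2$, and set
$$B_{1,it}=\frac{U_iV_t\,\varepsilon_{it}}p,\qquad B_{0,it}=\frac{(1-U_i)(1-V_t)\,\varepsilon_{it}}{1-p},\qquad Y=B_1,\quad X=B_1+B_0.\tag{4}$$
Then $\beta^*=1/2$. The two blocks share no rows or columns, so singular value decompositions can be computed blockwise.

The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to each block and to its submatrices with $j$ rows or columns. This gives $\|B_0\|\le3/\sqrt m$ wpa1, and
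$$s_j(B_0)\ge\frac{\sqrt{1-p}-\sqrt{j/m}-o_P(1)}{(1-p)\sqrt m},\qquad s_j(B_1)\ge\frac{\sqrt p-\sqrt{j/m}-o_P(1)}{p\sqrt m}.\tag{5}$$

Suppose $R/m\to\kappa\in(0,1)$ along a subsequence. Fix $\kappa'\in(\kappa,1)$ and take $p<\min(\kappa/2,1-\kappa')$. Wpa1, $\mathrm{rank}(B_1)\le2pm\le R<\mathrm{rank}(B_0)$. The IFE objective then vanishes at $\beta=0$ and nowhere else, so $\widehat\beta_{\rm IFE}=0$.

For PC we have $s_{R+1}(X)\le\|B_0\|$, so the numerator is at most $2pm\cdot9/m=18p$. By (5), the denominator is at least $(\kappa'-\kappa)(\sqrt{1-p}-\sqrt{\kappa'})^2-o_P(1)$. For small $p$ this gives $\widehat\beta_{\rm PC}\le1/4$ wpa1. ∎

### A.2 Proofs for Section 3.2

**Lemma 3 (Noise bounds).** *Let Assumption 2 hold. Let $N\in\{X^\perp,Y^\perp\}$ have rows $N_i$, and let $\Sigma_i=\mathbb E_*N_iN_i'$. For nonrandom vectors $a$ and matrices $M$,*
$$|\Sigma_i|\le C,\qquad\mathbb E_*|a'N_i|^4\le C|a|^4,\qquad\mathbb E_*|N_i'MN_i-\mathrm{Tr}(\Sigma_iM)|^2\le CT|M|^2.$$
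*Moreover, $\|N\|=O_P(m^{-1/2})$, both unconditionally and given any path of $V$.*

*Proof.* Davydov's covariance inequality bounds the conditional covariances at lag $\ell$ by $C\alpha_\varepsilon(\ell)^{1-2/q}$. It bounds a fourth cumulant by $C\alpha_\varepsilon(\ell)^{1-4/q}$, where $\ell$ is the largest gap between its ordered time indices (compare Andrews, 1991, Lemma 1). There are $O((\ell+1)^2)$ such quadruples containing a given index. Thus covariances and fourth cumulants are absolutely summable with one index fixed, uniformly in $(U,V)$. This gives the first bound. The other two follow by expanding fourth moments into covariances and cumulants. For the cumulant terms use $4|a_1a_2a_3a_4|\le\sum_{j\le4}|a_j|^4$ and $|M_{ts}|\le|M|$.

For the last claim we use Tikhomirov (2018, Theorem 1, with $p=4$). It implies the following. Let $x_1,\dots,x_{n'}\in\mathbb R^T$ be i.i.d. and centered with identity covariance, with $\sup_{|a|=1}\mathbb E(a'x_1)^4\le B$ and $n'\ge2T$. Then, with probability at least $1-1/T$,
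$$\Big|\sum_ix_ix_i'\Big|\le C_B\big(n'+\max_i|x_i|^2\big).$$

Given $V$, the rows $N_i$ are i.i.d. with covariance $\bar\Sigma\le CI$. Extend the sample to $n'=\max(n,2T)$ rows and take $x_i=(N_i+z_i)/\sqrt C$, with independent $z_i\sim\mathcal N(0,CI-\bar\Sigma)$. Both $|N_i|^2$ and $|z_i|^2$ have mean and variance $O(T)$ given $(U,V)$. Chebyshev's inequality and a union bound give $\max_i|x_i|^2=O_P(T+\sqrt{n'T})$. The Gaussian matrix with rows $z_i$ has norm $O_P(\sqrt{n'})$. Hence $|N|=O_P(\sqrt{n'})$, which is the claim. ∎

**Lemma 4 (Infeasible estimator).** *Under Assumption 2, $\sqrt m(\widetilde\beta-\beta^*)\to_d\mathcal N(0,\lim m\,v_{nT})$ along any subsequence on which $m/n$ and $m/T$ converge.*

*Proof.* The difference $\widetilde\beta-\beta^*$ is the sample mean of $\xi_{it}$ divided by $c+o_P(1)$. Let $r_{it}=\xi_{it}-a_U(U_i)-a_V(V_t)$. Given $V$, its rows are i.i.d. and centered, so its sample mean has second moment $n^{-1}\mathbb E(T^{-1}\sum_tr_{1t})^2$. Given $U_1$, the series $r_{1t}$ is stationary, mixing and centered. By the mean ergodic theorem and dominated convergence, this second moment is $o(1/n)$.

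The remaining averages, of $a_U(U_i)$ and of $a_V(V_t)$, are independent and have bounded centered summands. The classical central limit theorem applies to the first. The second is covered by the central limit theorem for bounded stationary sequences with summable $\alpha$-mixing coefficients (Ibragimov, 1962). ∎

**Lemma 5 (Expansion).** *Under the conditions of Theorem 2, let $A$ and $B$ be combinations of $X$ and $Y$ with $O_P(1)$ coefficients. Then:*

*(a) $\|\widehat A^\perp-A^\perp\|_2=O_P(\Delta)$ and $\|\widehat A^\perp\|=O_P(\Delta/\sqrt R)$;*

*(b) $\langle B^\perp,\widehat A^\perp-A^\perp\rangle=O_P(\Delta\sqrt{R/m})$;*

*(c) $\langle B^\parallel,\widehat A^\perp\rangle=O_P(\Delta^2+\Lambda_k\Delta/\sqrt R)$.*

*Proof.* Write $A^\parallel=\Gamma_A+D_A$, where $\Gamma_A$ collects the first $k$ terms of the expansions of $h_X$ and $h_Y$. Do the same for $B$. Then
$$\mathrm{rank}(\Gamma_A)\le2k,\quad\|D_A\|_2=O_P(\sqrt{\tau_k}),\quad\|\Gamma_A\|_1=O_P(\Lambda_k),\quad\langle D_A,B^\perp\rangle=O_P\big(\sqrt{\tau_k/(nT)}\big).$$
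The third bound holds because $\mathbb E\|\phi\otimes\psi\|_1\le1$ for functions of unit norm. The fourth follows from row independence and $|\Sigma_i|\le C$ when $A,B\in\{X,Y\}$, and in general by bilinearity.

(a) Lemma 3 gives $\|A^\perp\|_{(2R)}=O_P(\sqrt{R/m})$. Lemma 1 then yields the first claim, and also $\|A_R-\Gamma_A\|_2=O_P(\Delta)$. Since $R\ge3k$,
$$\|\widehat A^\perp\|=s_{R+1}(A)\le\|A^\perp\|+s_{k+1}(D_A)\le\|A^\perp\|+\|D_A\|_2/\sqrt k.$$

(b) The inner product is bounded in absolute value by $|\langle B^\perp,D_A\rangle|+\|B^\perp\|_{(2R)}\|A_R-\Gamma_A\|_2$.

(c) The inner product is bounded in absolute value by $\|\Gamma_B\|_1\|\widehat A^\perp\|+|\langle D_B,A^\perp\rangle|+\|D_B\|_2\|\widehat A^\perp-A^\perp\|_2$. ∎

**Proof of Theorem 2.** We have $\langle X,\widehat X^\perp\rangle=\|\widehat X^\perp\|_2^2$ and $\langle Y^\perp-\widetilde\beta X^\perp,X^\perp\rangle=0$. Hence Lemma 5(b) gives
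$$\|\widehat X^\perp\|_2^2\,(\widehat\beta_{\rm PC}-\widetilde\beta)=\langle Y^\parallel-\widetilde\beta X^\parallel,\widehat X^\perp\rangle+O_P(\Delta\sqrt{R/m}).\tag{6}$$
By Theorem 1, $A=Y-\widehat\beta_{\rm IFE}X$ has $O_P(1)$ coefficients. Equation (1) and Lemma 5(b) give
$$\|X^\perp\|_2^2\,(\widehat\beta_{\rm IFE}-\widetilde\beta)=\langle X^\parallel,\widehat A^\perp\rangle+O_P(\Delta\sqrt{R/m}).\tag{7}$$
The general rate follows from Lemmas 4 and 5(c). If $\sigma_r=O(r^{-\rho})$, then $\tau_k=O(R^{1-2\rho})$, while $\Lambda_k=O(1)$ for $\rho>1$ and $\Lambda_k=O(R^{1-\rho})$ for $\rho<1$. Substitution gives the two cases. ∎

### A.3 Proofs for Section 3.3

By (6) and (7), we need to bound terms of the form $\langle\phi\otimes\psi,\widehat A^\perp\rangle$. Lemma 6 treats directions that are present in the conditional mean of $A$, and Lemma 7 treats those that are not.

**Lemma 6 (Spanned directions).** *Let Assumption 2 hold and let $h$ be a bounded kernel with sample matrix $H=(h(U_i,V_t))$. Suppose $\|A-H\|=o_P(1)$ and $\|\widehat A^\perp\|=O_P(m^{-1/2})$. Let $\phi\in L^2(P_U)$ and $\psi\in L^2(P_V)$. If $\phi$ lies in the closed span of the left singular functions of $h$, or $\psi$ lies in that of the right ones, then $\langle\phi\otimes\psi,\widehat A^\perp\rangle=o_P(m^{-1/2})$.*

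*Proof.* The two cases are symmetric. We have $|\langle\phi\otimes\psi,\widehat A^\perp\rangle|\le\|\phi\otimes\psi\|_1\|\widehat A^\perp\|$, so by linearity and $L^2$ approximation it suffices to take $\phi=\phi_r$.

Let $x=(\phi_r(U_i))_i/\sqrt n$ and $y=(\psi_r(V_t))_t/\sqrt T$. The ergodic theorem and $\|A-H\|=o_P(1)$ give
$$\big|x-Ay/(\sigma_r(h)\sqrt{nT})\big|=o_P(1).$$
Since $A'\widehat A^\perp=(\widehat A^\perp)'\widehat A^\perp$, the inner product is $O_P(\|\widehat A^\perp\|^2)+o_P(\|\widehat A^\perp\|)$. ∎

**Lemma 7 (Unspanned directions).** *Let Assumption 2 hold, $T/n\to\kappa\in(0,\infty)$, $R=o(m)$ and $\|\widehat X^\perp\|=O_P(m^{-1/2})$. Let $\Pi$ project $L^2(P_U)$ onto the orthogonal complement of the left singular functions of $h=h_X$. If $\Pi\phi_0=\phi_0$ and $\psi_0\in L^2(P_V)$, then $\langle\phi_0\otimes\psi_0,\widehat X^\perp\rangle=o_P(m^{-1/2})$.*

*Proof.* The plan is to show that $\phi_0$ has negligible weight on singular vectors near the cut-off. The hard truncation defining $\widehat X^\perp$ can then be replaced by a continuous function of the singular values.

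*Step 0: conditioning and notation.* Normalize $\phi_0$ to have unit norm. The kernel $h$ is bounded, and hence so is each of its singular functions. Let $\Sigma(u)$ be the covariance matrix of a row of $X^\perp$ given $U_i=u$ and $V$. Its entries have the form $\gamma_{s-t}(u,V_t,V_s)$, where $\sum_\ell\sup|\gamma_\ell|<\infty$.

Each $\gamma_\ell$ is an $L^2$ limit of finite sums of products of a function of $u$ and a function of $(V_t,V_{t+\ell})$. So there are finite-rank orthogonal projections $P_j$ on $L^2(P_U)$ such that
$$\delta_j:=\sum_\ell\mathbb E\big[((I-P_j)\gamma_\ell)(U_i,V_t,V_{t+\ell})^2\big]\to0\quad\text{as }j\to\infty.$$
By the ergodic theorem and Fubini's theorem, almost every path of $V$ has the following properties:

- $\limsup T^{-1}\int|(I-P_j)\Sigma|_F^2\,dP_U\le\delta_j$ for every $j$.
- For all $r$ and $K$ and almost all $u$, the time averages of $h(u,V_t)\psi_r(V_t)$, $h_{>K}(u,V_t)^2$, $\gamma_0(u,V_t,V_t)$ and $\psi_0(V_t)^2$ converge to their means.
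- $\Pi h(\cdot,V_t)=0$ for every $t$.

Fix such a path. Until the last paragraph of the proof, all probabilities are conditional on it, so the rows of $X$ are i.i.d. We may pass to subsequences.

Let $W$, $H$ and $N$ be the symmetric matrices
$$\frac1{\sqrt n}\begin{pmatrix}0&A\\A'&0\end{pmatrix}\quad\text{for }A=X,\ X^\parallel,\ X^\perp\text{ respectively}.$$
Then $W=H+N$, and $|N|=O_P(1)$ by Lemma 3. For possibly complex $\phi$ and $\psi$, define the vectors
$$[\phi]=n^{-1/2}(\phi(U_1),\dots,\phi(U_n),0)',\qquad\{\psi\}=T^{-1/2}(0,\psi(V_1),\dots,\psi(V_T))'.$$
Put $x=[\phi_0]$ and $y=\{\psi_0\}$. We write $a\approx b$ for $|a-b|=o_P(1)$. Since $|[\phi]|$ converges to the $L^2$ norm of $\phi$, a linear relation of this kind involving bounded matrices extends from a dense set of functions to its closure.

*Step 1: the signal.* Let $J=(I+H^2)^{-1}$. Then $0\le J\le I$, $I-J=H^2J$ and $(HJ)^2=J(I-J)$. We show that
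$$\mathrm{Tr}(I-J)=o_P(n),\qquad J[\phi]\approx[\Pi\phi]\quad\text{for every }\phi\in L^2(P_U).\tag{8}$$
For the first claim, note that $\mathrm{Tr}(I-J)\le2K+2n^{-1}\sum_{i,t}h_{>K}(U_i,V_t)^2$, and take $K$ large.

For the second, the laws of large numbers give
$$[\phi_r]\approx H\{\psi_r\}/(\sigma_r(h)\sqrt T),\qquad\{\psi_r\}\approx H[\phi_r]/(\sigma_r(h)\sqrt T).$$
As $|JH|\le1$, it follows that $J[\phi_r]\approx0$ and $J\{\psi_r\}\approx0$, and hence that $JH\{\psi_r\}\approx0$. This settles all $\phi$ with $\Pi\phi=0$.

If $\Pi\chi=\chi$, then $H[\chi]=\sum_{r\le K}O_P(1)\{\psi_r\}+r_K$, where
$$\mathbb E|r_K|^2=\frac1n\sum_t\int|\chi|^2h_{>K}(\cdot,V_t)^2dP_U\to\kappa\iint|\chi|^2h_{>K}^2\,dP_U\,dP_V.$$
The limit vanishes as $K\to\infty$, because $\int h_{>K}(u,\cdot)^2dP_V$ is bounded by $\sup h^2$ and decreases to zero. Thus $(I-J)[\chi]=JH\cdot H[\chi]\approx0$, which completes (8).

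*Step 2: the noise resolvent.* Write $N=\sum_{i\le n}(e_iw_i'+w_ie_i')$, where $e_i$ is a coordinate vector and $w_i=Ne_i$. Let $S(u)$ be $\Sigma(u)/n$ padded with zeros, so that $\mathbb E_*w_iw_i'=S(U_i)$ and $|S(u)|\le C/n$.

Fix $z\notin\mathbb R$; constants in this step may depend on $z$. Let $G=(N-z)^{-1}$. Let $G^{(i)}$ be the resolvent after deleting row and column $i$, padded with zeros. It is independent of $(U_i,w_i)$. The Schur complement formula gives
$$G_{ii}=\frac{-1}{z+w_i'G^{(i)}w_i},\qquad G-G^{(i)}=G_{ii}\,(e_i-G^{(i)}w_i)(e_i-G^{(i)}w_i)'.\tag{9}$$

Define $\theta_n(u)=z+\mathrm{Tr}[S(u)\mathbb EG]$. The difference in (9) has rank one and bounded norm, so deleting a row changes $\mathrm{Tr}[S(u)G]$ by $O(1/n)$. By the Efron–Stein inequality, $\mathrm{Tr}[S(u)G^{(i)}]$ has variance $O(1/n)$, uniformly in $u$. The imaginary parts of $\theta_n$ and of the denominator in (9) have the sign of $\mathrm{Im}\,z$ and modulus at least $|\mathrm{Im}\,z|$. Together with the quadratic form bound of Lemma 3, this gives
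$$\mathbb E\big|\mathrm{Tr}[S(U_i)(G-\mathbb EG)]\big|^2+\mathbb E|\epsilon_i|^2\le C/n,\qquad\epsilon_i:=G_{ii}+1/\theta_n(U_i).\tag{10}$$

Let $\phi$ be bounded, and let $a$ be a unit vector depending only on $U$. We have $Ge_i=G_{ii}(e_i-G^{(i)}w_i)$. Also, $a'G^{(i)}w_i$ has conditional mean zero and conditional second moment $O(1/n)$. Therefore
$$\big|a'\big(\mathbb E_*G[\phi]+[\phi/\theta_n]\big)\big|=\Big|\sum_i\frac{\phi(U_i)}{\sqrt n}\,\mathbb E_*\big[\epsilon_i(a_i-a'G^{(i)}w_i)\big]\Big|\le C\Big(\frac1n\sum_i\mathbb E_*|\epsilon_i|^2\Big)^{1/2}.$$
By (10), this means $G[\phi]\approx-[\phi/\theta_n]+f$, where $f=(G-\mathbb E_*G)[\phi]$. The Efron–Stein inequality, (9) and the fourth-moment bound of Lemma 3 give
$$\mathbb E_*|a'f|^2\le\sum_i\mathbb E_*\big|a'(G-G^{(i)})[\phi]\big|^2\le\frac Cn\sum_{i\le n}\Big(|a_i|^2+\frac1n\Big)\le\frac Cn.\tag{11}$$
In particular $y'f=o_P(1)$. Summing (11) over an eigenbasis of $J$ gives $\mathbb E_*|(I-J)f|^2\le C\,\mathrm{Tr}(I-J)/n=o_P(1)$.

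The functions $\theta_n$ are uniformly bounded, and
$$|(I-P_j)(\theta_n-z)|\le Cn^{-1/2}|(I-P_j)\Sigma|_F\quad\text{pointwise}.$$
By Step 0 they form a precompact sequence in $L^2(P_U)$. Pass to a subsequence along which $\theta_n\to\theta_z$ for every $z$ in a countable dense set $\mathcal Z\subset\mathbb C\setminus\mathbb R$. Using (8), we conclude that for $z\in\mathcal Z$ and all $\phi\in L^2(P_U)$,
$$(I-J)G[\phi]\approx-[(I-\Pi)(\phi/\theta_z)],\qquad y'G[\phi]=o_P(1).\tag{12}$$

*Step 3: the noise spectrum has no atom at its edge.* By (10), $n^{-1}\sum_{i\le n}G_{ii}$ has a nonrandom limit for each $z\in\mathcal Z$. The functions $s\mapsto(s-z)^{-1}$, $z\in\mathcal Z$, span a dense subspace of $C_0(\mathbb R)$, and $|N|=O_P(1)$. Hence there is a symmetric, compactly supported probability measure $\nu$ such that
$$\frac1n\sum_{i\le n}F(N)_{ii}\to_P\int F\,d\nu\quad\text{for every continuous }F.$$
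Its second moment is $\kappa c>0$, so $\lambda:=\max\mathrm{supp}\,\nu$ is positive. We claim that $\nu(\{\lambda\})=0$.

Take $z=\lambda+\mathrm i\eta$ with $0<\eta<1$, and set
$$Q=\eta\,\mathrm{Im}\,G=\eta^2\big((N-\lambda)^2+\eta^2\big)^{-1},\qquad d_i=\eta\,\mathrm{Im}\big(-1/\theta_n(U_i)\big),\qquad\bar S=\sum_id_iS(U_i).$$
We have $0\le d_i\le\eta/\mathrm{Im}\,\theta_n(U_i)$, which implies $d_i\le1$ and $d_i\,\mathrm{Tr}[S(U_i)\mathbb EQ]\le\eta^2$. By (10), $\mathrm{Tr}(\bar SQ)/n\le\eta^2+o_P(1)$.

Let $P$ be the spectral projection of $\bar S$ for the interval $[0,\eta]$. It depends only on $U$, and $I-P\le\bar S/\eta$. Split $w_i=Pw_i+(I-P)w_i$, and use $0\le Q\le I$ and $\sum_id_iw_iw_i'\le|N|^2I$. This gives
$$\frac1n\sum_id_i\,w_i'Qw_i\le\frac2n\sum_id_i|Pw_i|^2+\frac{2|N|^2}{n\eta}\mathrm{Tr}(\bar SQ).$$
The first term on the right has conditional mean $2\,\mathrm{Tr}(P\bar S)/n\le2\eta(n+T)/n$. So for large $n$ the left side is at most $C\eta$ with probability at least $1/2$, where $C$ does not depend on $\eta$.

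On the other hand, $w_i'Qw_i=(NQN)_{ii}$ and $|NQN-\lambda^2Q|\le\eta^2+\lambda\eta$. By (10) and Jensen's inequality,
$$\frac1n\sum_{i\le n}d_iQ_{ii}=\frac1n\sum_{i\le n}Q_{ii}^2+o_P(1)\ge\nu(\{\lambda\})^2+o_P(1).$$
Thus $\lambda^2\nu(\{\lambda\})^2\le C\eta$ for every $\eta$, which proves the claim.

For bounded real $\phi$, Step 2 shows that
$$[\phi]'F(N)[\phi]-\frac1n\sum_i\phi(U_i)^2F(N)_{ii}=o_P(1)$$
when $F(s)=(s-z)^{-1}$. The same then holds for every continuous $F$. Consequently $|F(N)[\phi]|^2\le\sup\phi^2\int|F|^2d\nu+o_P(1)$. Approximating indicators from above, and then $\phi$ by bounded functions, we obtain for every $\phi\in L^2(P_U)$ and $\eta>0$
$$\mathbf 1_{[\lambda+\eta,\infty)}(N)[\phi]\approx0,\qquad\big|\mathbf 1_{[\lambda-\eta,\infty)}(N)x\big|\le\varpi(\eta)+o_P(1).\tag{13}$$
Here $\varpi$ is nonrandom and $\varpi(\eta)\to0$ as $\eta\to0$.

*Step 4: signal plus noise.* Fix $z\in\mathcal Z$. The bounded function $\theta_z$ has imaginary part of one sign, bounded away from zero. By the Lax–Milgram theorem there is $\chi=\Pi\chi$ with $\Pi(\theta_z\chi)=-\phi_0$. Put $\phi=-\theta_z\chi$, $\xi=G[\phi]$ and $b=[\phi-\phi_0]$. Then $(I-J)\xi\approx0$ by (12), and $Jb\approx0$ by (8). It follows that $HJ\xi\approx0$ and $HJb\approx0$.

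The vector $\tilde\xi=J\xi-HJb$ therefore satisfies $\tilde\xi\approx\xi$ and $H\tilde\xi=HJ\xi-(I-J)b\approx-b$. Hence
$$(W-z)\tilde\xi\approx(N-z)\xi-b=x,$$
so that $(W-z)^{-1}x\approx G[\phi]$.

By (12) and (13), the vector $\xi=(W-z)^{-1}x$ has the properties
$$(I-J)\xi\approx0,\qquad y'\xi=o_P(1),\qquad\mathbf 1_{[\lambda+\eta,\infty)}(N)\xi\approx0\ \text{ for all }\eta>0.\tag{14}$$
By linearity and uniform approximation, (14) holds for $\xi=F(W)x$ with any $F\in C_0(\mathbb R)$.

*Step 5: little weight near or above the edge.* Fix $\bar s>\lambda$ and $0<\eta<\lambda/2$. Take a continuous $F$ with $0\le F\le1$ that equals one on $[\lambda-\eta,\bar s+1]$ and vanishes outside $[\lambda-2\eta,\bar s+2]$. Let $\xi=F(W)x$.

We have $|H\xi|\le|W\xi|+|N\xi|=O_P(1)$. By (14),
$$\xi'H\xi=(HJ\xi)'\xi+((I-J)\xi)'H\xi=o_P(1).$$
With $\xi_-=\mathbf 1_{(-\infty,\lambda-\sqrt\eta)}(N)\xi$, the last property in (14) now gives
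$$(\lambda-2\eta)|\xi|^2\le\xi'W\xi=\xi'N\xi+o_P(1)\le\lambda|\xi|^2-\sqrt\eta\,|\xi_-|^2+o_P(1).$$
So $|\xi_-|^2\le2\sqrt\eta+o_P(1)$. Splitting $\xi=\xi_-+(\xi-\xi_-)$ and using (13), we find
$$\big|\mathbf 1_{[\lambda-\eta,\bar s+1]}(W)x\big|^2\le x'\xi\le\sqrt2\,\eta^{1/4}+\varpi(\sqrt\eta)+o_P(1).\tag{15}$$

*Step 6: conclusion.* Let $\mu_1\ge\mu_2\ge\dots$ be the singular values of $X/\sqrt n$. Let $x_j$ and $y_j$ be the coordinates of $x$ and $y$ along the corresponding left and right singular vectors. Then
$$\sqrt T\,\langle\phi_0\otimes\psi_0,\widehat X^\perp\rangle=\sum_{j>R}\mu_jx_jy_j.$$
Because $\lambda\in\mathrm{supp}\,\nu$, wpa1 a fixed positive fraction of the eigenvalues of $N$ exceed $\lambda-\eta/2$. By (8), only $o_P(n)$ eigenvalues of $H$ exceed $\eta/2$ in modulus. Since $R=o(n)$, Weyl's inequality gives $\mu_R\ge\lambda-\eta$ wpa1.

Let $F_0$ be continuous and odd, with $|F_0|\le\bar s$, $F_0(s)=s$ on $[0,\bar s]$, and $F_0(s)=0$ for $s\ge\bar s+1$. By (14),
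$$\sum_jF_0(\mu_j)x_jy_j=y'F_0(W)x=o_P(1).$$
On the event $\{\mu_{R+1}\le\bar s,\ \mu_R\ge\lambda-\eta\}$, this sum differs from $\sum_{j>R}\mu_jx_jy_j$ by at most
$$\bar s\,|y|\Big(\sum_{j:\ \lambda-\eta\le\mu_j\le\bar s+1}x_j^2\Big)^{1/2}=\sqrt2\,\bar s\,|y|\,\big|\mathbf 1_{[\lambda-\eta,\bar s+1]}(W)x\big|.$$
By (15), this bound can be made arbitrarily small by the choice of $\eta$. Hence $\mathbf 1(\mu_{R+1}\le\bar s)\sum_{j>R}\mu_jx_jy_j=o_P(1)$ for every $\bar s$.

Every subsequence has a further subsequence along which this holds, so it holds along the whole sequence, for almost every path of $V$. By dominated convergence it also holds unconditionally. Finally, $\mu_{R+1}=\sqrt T\|\widehat X^\perp\|=O_P(1)$, so letting $\bar s\to\infty$ completes the proof. ∎

**Proof of Theorem 3.** Let $A=X$ for PC and $A=Y-\widehat\beta_{\rm IFE}X$ for IFE. Under (2), $\Delta^2=O(R/m)=o(m^{-1/2})$, and Lemma 5(a) gives $\|\widehat A^\perp\|=O_P(m^{-1/2})$. By (6) and (7), it suffices to show $\langle B^\parallel,\widehat A^\perp\rangle=o_P(m^{-1/2})$, with $B\in\{X,Y\}$ in part (a) and $B=X$ in part (b).

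Suppose $h_B(u,v)=\sum_rc_r\phi^{(r)}(u)\psi^{(r)}(v)$, where $\sum_r|c_r|<\infty$ and all functions have norm at most one. The terms with $r>K$ form a matrix with expected $\|\cdot\|_1$-norm at most $\sum_{r>K}|c_r|$. Their contribution is thus an arbitrarily small multiple of $m^{-1/2}$, with high probability, when $K$ is large. It is therefore enough to prove
$$\langle\phi\otimes\psi,\widehat A^\perp\rangle=o_P(m^{-1/2})\tag{16}$$
for each single term of such an expansion.

*(a)* We use the singular value expansions of $h_X$ and $h_Y$, and prove (16) for all square-integrable $\phi$ and $\psi$. Lemma 6 applies with $h=h_X$. We may therefore assume that $\phi$ is orthogonal to the left singular functions of $h_X$ and $\psi$ to the right ones. Passing to subsequences leaves three cases.

If $T/n$ has a positive finite limit, (16) is Lemma 7.

If $T/n\to0$, note that $\widehat X^\perp$ equals $X$ multiplied on the right by an orthogonal projection. Hence
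$$\langle\phi\otimes\psi,\widehat X^\perp\rangle^2\le O_P(1)\cdot\frac1T\sum_t\Big(\frac1n\sum_i\phi(U_i)X_{it}\Big)^2.$$
Given $V$, the inner summands are i.i.d. and centered with bounded variance. The bound is thus $O_P(1/n)=o_P(1/m)$.

If $T/n\to\infty$, the symmetric argument gives the bound $O_P(1)\cdot n^{-1}\sum_i(T^{-1}\sum_t\psi(V_t)X_{it})^2$. The contribution of $X^\perp$ is $O_P(1/T)$ by Lemma 3. The contribution of $X^\parallel$ is also $O_P(1/T)$, because $\psi(V_t)h_X(u,V_t)$ is centered with bounded variance and the maximal correlations are summable. Here $1/T=o(1/m)$.

*(b)* Let $\Pi_U$ and $\Pi_V$ project onto the orthogonal complements of the left and right singular functions of $h_E$. The hypothesis says that $\sum_r\sigma_r(h_X)\,\Pi_U\phi_r\otimes\Pi_V\psi_r=0$, where $\phi_r$ and $\psi_r$ are the singular functions of $h_X$. Therefore
$$X^\parallel=\sum_r\sigma_r(h_X)\big[(I-\Pi_U)\phi_r\otimes\psi_r+\Pi_U\phi_r\otimes(I-\Pi_V)\psi_r\big].$$
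Theorem 1 and Lemma 3 give $\|A-E^\parallel\|=o_P(1)$. So Lemma 6 with $h=h_E$ yields (16) for every term.

The normal limit follows from Lemma 4. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.** Write $\mathcal Q(\widehat a_U,\widehat a_V)$ for the bracket in the definition of $\widehat v$. The Bartlett weight matrix is positive semidefinite with norm at most $L$. Hence $\sqrt{\mathcal Q}$ is a seminorm, and $\mathcal Q(a,b)\le|a|^2/n^2+L|b|^2/T^2$.

*Step 1: replacing the estimated scores.* Let $\widetilde a_{U,i}$ and $\widetilde a_{V,t}$ be the row and column means of $\xi_{it}$. By Lemmas 3 and 5,
$$\|X^\perp\|+\|\widehat E^\perp\|=O_P(m^{-1/2}),\qquad\|\widehat X^\perp-X^\perp\|_2+\|\widehat E^\perp-E^\perp\|_2=O_P(\Delta).$$
Every row of a matrix $A$ has mean square at most $n\|A\|^2$, and every column has mean square at most $T\|A\|^2$. The error in the estimated score is
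$$(\widehat X^\perp_{it}-X^\perp_{it})\widehat E^\perp_{it}+X^\perp_{it}(\widehat E^\perp_{it}-E^\perp_{it}).$$
Applying Cauchy–Schwarz within rows and columns gives
$$\mathcal Q(\widehat a_U-\widetilde a_U,\widehat a_V-\widetilde a_V)=O_P(L\Delta^2/m)=o_P(1/m).$$
As in Lemma 4, $\mathbb E(\widetilde a_{U,i}-a_U(U_i))^2=o(1)$ and $\mathbb E(\widetilde a_{V,t}-a_V(V_t))^2=O(1/n)$. The value of $\mathcal Q$ at these differences is $o_P(1/n)+O_P(L/(nT))=o_P(1/m)$. So we may evaluate $\mathcal Q$ at $a_U(U_i)$ and $b_t:=a_V(V_t)$.

*Step 2: the infeasible variance estimator.* We have $n^{-1}\sum_ia_U(U_i)^2\to_P\omega_U$. The Bartlett estimator based on $b_t$ has mean converging to $\omega_V$. Since $b_t$ is bounded and centered,
$$|\mathrm{Cov}(b_0b_\ell,b_jb_{j+\ell})|\le\begin{cases}C\alpha_V(j),&0\le j\le\ell,\\ C\alpha_V(j-\ell),&j>\ell,\end{cases}$$
with $\alpha_V(0):=1$. Each sample autocovariance thus has variance $O(1/T)$, uniformly in $\ell$. The Bartlett estimator has standard deviation $O(L/\sqrt T)=o(1)$. Together with $\|\widehat X^\perp\|_2^2\to_Pc$, this proves the theorem. ∎

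**Proof of Proposition 1.**

*(a)* Use design (4) with $p=1/100$. By (5), $s_R(B_1)\ge9/\sqrt m$ and $\|B_0\|\le3/\sqrt m$ wpa1. The leading $R$ components of $X$ then all come from $B_1$. The same is true of $Y-\beta X=(1-\beta)B_1-\beta B_0$ for $\beta\in[0.4,0.6]$, and this interval contains $\widehat\beta_{\rm IFE}$ wpa1 by Theorem 1.

Put $S_j=\|B_j\|_2^2\to_P1$ and $D=\|B_1\|_{(R)}^2\ge81R/m$. The definition of PC and equation (1) give
$$\widehat\beta_{\rm PC}=\widehat\beta_{\rm IFE}=\frac{S_1-D}{S_1+S_0-D},\qquad\widetilde\beta=\frac{S_1}{S_1+S_0}.$$
The difference is at most $-DS_0/(S_1+S_0)^2\le-R/m$ wpa1.

*(b)* There are signs $\epsilon_r$ with $\sup_\vartheta|\sum_{r\le k}\epsilon_re^{\mathrm ir\vartheta}|\le C\sqrt k$ for all $k$ (Rudin, 1959). Summation by parts shows that
$$h(u,v)=2\sum_r\epsilon_rr^{-\rho}\cos(2\pi r(u-v))$$
is bounded. Its singular values are $r^{-\rho}$, each occurring twice. Let $U_i$ and $V_t$ be uniform on $[0,1]$, $Y_{it}=h(U_i,V_t)$ and $X=Y+\varepsilon$. Then $\beta^*=\widetilde\beta=0$.

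Evaluate the $2R$ normalized sines and cosines of frequency at most $R$ at the sample. Collect them in matrices $\Phi$ and $\Psi$, scaled by $n^{-1/2}$ and $T^{-1/2}$. Then $Y/\sqrt{nT}=\Phi S\Psi'+D$, where $S$ is diagonal with entries at least $R^{-\rho}$ in modulus and $D$ contains the higher frequencies.

The unscaled rows are i.i.d. with identity second moment and squared norm $2R$, and $R\log R=o(m)$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) therefore gives $|\Phi'\Phi-I|+|\Psi'\Psi-I|=o_P(1)$. Each entry of $\Phi'D\Psi$ is an average of $nT$ uncorrelated centered terms of variance $O(R^{1-2\rho})$, so $|\Phi'D\Psi|_F^2=o_P(R^{1-2\rho})$. Multiplying by the pseudoinverses of $\Phi$ and $\Psi'$, we obtain
$$\min_{\mathrm{rank}(\Gamma)\le R}\|Y-\Gamma\|_2^2\ge(1-o_P(1))R^{1-2\rho}.$$

Let $A=X$ or $A=Y-\widehat\beta_{\rm IFE}X$. In both cases $A^\parallel=(1+o_P(1))Y$. Also $\Delta\sqrt{R/m}=o(R^{1-2\rho})$. Using $\langle A,\widehat A^\perp\rangle=\|\widehat A^\perp\|_2^2$ and Lemma 5(b),
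$$\langle A^\parallel,\widehat A^\perp\rangle=\|A^\parallel-A_R\|_2^2+\langle A^\perp,\widehat A^\perp-A^\perp\rangle\ge(1-o_P(1))R^{1-2\rho}.$$
Equations (6) and (7), with $c=1$, complete the proof. ∎

**Proof of Proposition 2.** Here $c=\omega_U=1$ and $\omega_V=0$, so the claim for PC follows from Theorem 3. Theorem 2 gives $\sqrt n\,\widehat\beta_{\rm IFE}=O_P(1)$.

Let $\mathcal L_n(b)$ be $n$ times the IFE objective at $\beta=b/\sqrt n$. It equals $|W_b|_F^2$ minus the sum of the $R$ largest squared singular values of
$$W_b=N-b\iota\iota'-bn^{-1/2}\mathrm{diag}(U)N,\qquad N=\varepsilon/\sqrt n,\quad\iota=(1,\dots,1)'/\sqrt n.$$
All statements below hold uniformly for $b$ in compact sets. With $\zeta_n=n^{-1/2}\sum_iU_i$, direct expansion gives
$$|W_b|_F^2-|W_0|_F^2=2b^2-2b\zeta_n+o_P(1).$$

Dropping the last term of $W_b$ changes the sum of the $R$ largest squared singular values by $O_P(R/\sqrt n)=o_P(1)$. The first and the $(R+1)$th singular values of $N$ both converge to 2 (Bai and Silverstein, 2010, Chapters 3 and 5). By interlacing and telescoping, the perturbation $b\iota\iota'$ changes the sum over positions $2,\dots,R$ by $o_P(1)$.

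The largest singular value of $N-b\iota\iota'$ converges to $|b|+|b|^{-1}$ if $|b|>1$, and to 2 otherwise (Benaych-Georges and Nadakuditi, 2012, Section 3.1). This convergence is uniform because singular values are Lipschitz in $b$.

Thus $\mathcal L_n(b)-\mathcal L_n(0)$ converges to the criterion in (3). Its minimizers are nondecreasing in $\zeta$, so the minimizer $b^*(\zeta)$ is unique except at countably many values of $\zeta$. The argmin theorem gives (3).

For $|\zeta|\le1$ and $|b|>1$ the criterion equals $b^2+2-b^{-2}-2b\zeta>0$. Hence $b^*(\zeta)=\zeta/2$ for $|\zeta|\le1$. The criterion always exceeds $b^2-2b\zeta$ by an amount in $[0,2]$, so $|b^*(\zeta)-\zeta|\le\sqrt2$ for all $\zeta$. The function $b^*$ is therefore not affine. A nondecreasing function of a normal variable is normal only if it is affine almost everywhere, so the limit is not normal. ∎
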